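# Bias Forces Expressivity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Algorithmic Search, Inductive Bias, Entropic Expressivity, Pseudodeterminism.

**Abstract.** Bias toward a single target is known to cap the entropic expressivity of a search algorithm. We show that bias toward every target in a class has the opposite effect, and we determine how much expressivity it forces. Consider black-box search with $m$ adaptive queries in a space of size $N$, with a small fraction of the evaluations missing at random. Among algorithms with bias $\epsilon$ toward all targets of density $p$, the least worst-case expressivity is $(p+\epsilon)\log_2(N/m)$, up to $O(\log\log N)$ bits. A corresponding law holds for every class of targets closed under supersets. It implies that an algorithm of low expressivity can be replaced by a non-adaptive search that uses few random bits. With exact evaluations, our bounds agree up to a further $\log_2 m$ bits, and they extend the known query lower bound for pseudodeterministic search to every level of output entropy.

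## 1 INTRODUCTION

Lauw et al. (2019) measure the flexibility of a search algorithm by its *entropic expressivity*, the entropy of the distribution it induces on the search space. They prove that bias toward a target limits this entropy. Their bounds concern one target at a time, and for a single target no flexibility is needed, since an algorithm can query the same good point forever. Flexibility matters when the target is unknown. How expressive must an algorithm be if it is to perform well on every problem in a class?

One might expect a small answer. An algorithm that scans the space in a fixed order and stays at the first good point has high bias and bounded expressivity on a typical target. Averaging over uniformly random targets, as in the No Free Lunch theorems (Wolpert and Macready, 1997), therefore gives no useful bound. We show that every algorithm nevertheless has a target on which its successful queries are widely scattered, and we determine the resulting entropy up to a small additive error. The hard target comes from a fixed point at which the algorithm is unlikely to query any point that might be in the target. The resulting trade-off has three terms. The required expressivity grows linearly with bias, and doubling the number of queries saves about one bit at most.

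## 2 RELATED WORK

We use the search framework of Montañez (2017) and the notion of bias of Montañez et al. (2019). Lauw et al. (2019) introduced entropic expressivity, and Bashir et al. (2020) related it to capacity and overfitting. The lower bound on expressivity in Lauw et al. never exceeds one bit.

An algorithm that usually returns one canonical answer on each input is called *pseudodeterministic* (Gat and Goldwasser, 2011). The query complexity of such algorithms was studied by Goldreich et al. (2013) and Chattopadhyay et al. (2023). The closest earlier result is due to Goldwasser et al. (2021): pseudodeterministically finding a one in an $N$-bit string that is at least half ones takes $\Omega(\sqrt N)$ queries. They prove the same bound for finding a violated clause of a random formula. Their argument uses the sensitivity and degree of the function that the algorithm computes, and so needs a single canonical answer. Goldreich (2019) and Grossman and Liu (2019) study algorithms with several likely answers, and Goldwasser et al. (2020) prove entropy lower bounds for streaming algorithms. We know of no earlier trade-off between queries and output entropy for the search problems treated here.

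In statistical learning, fixed-point theorems bound the number of likely outputs from below (Dixon et al., 2023; Chase et al., 2023), and Chen et al. (2026) determine how this number trades against sample size for estimating coin biases. Those arguments vary a continuous unknown parameter. Here there are finitely many targets. Randomizing the target restores continuity, but independent runs then share the random target and can use it as a common seed.

We control this effect with two tools from the analysis of Boolean functions: the two-run coupling of Benjamini et al. (2005) and the revealment inequality of Schramm and Steif (2010). Lemmas A.2 and A.3 adapt their arguments. Our upper bound uses a standard random construction of dispersers (Sipser, 1988). The passage from a counting principle to a Nullstellensatz refutation in Theorem 5.5 follows an idea of Beame et al. (1998).

## 3 SEARCH FRAMEWORK

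### 3.1 The Search Problem

A search problem consists of a finite **search space** $\Omega$, a **target** $t\subseteq\Omega$, and an **information resource** $F$. We write $N=|\Omega|$ and $\ell=\lceil\log N\rceil$, and assume $N\ge2^{20}$. Logarithms are to base 2, and $\log^+u=\max\{0,\log u\}$.

Fix an **erasure rate** $\eta\in[0,1)$. The resource is drawn from the following distribution $\mathcal D_t$. Independently for each $\omega\in\Omega$, the value $F(\omega)$ is blank with probability $\eta$, and otherwise reports whether $\omega\in t$. The resource is drawn once per run, so it acts as a dataset with some labels missing. The case $\eta=0$ is exact evaluation.

Our lower bounds also cover independent noisy fitness values whose laws on and off the target are at total variation distance at most $1-\eta$. Two such laws share a component of weight $\eta$, so an algorithm can simulate them from $F$.

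### 3.2 The Search Algorithm

An algorithm makes $m$ queries $\omega_1,\dots,\omega_m$, with repetitions allowed. Each query may depend on private coins and on the values of $F$ seen so far. The algorithm is defined on every possible history, and its computation is unrestricted.

### 3.3 Measuring Performance

Let $Y$ be the query made at a uniformly random time, and let $\overline P_t$ be the law of $Y$ when $F\sim\mathcal D_t$. The expected per-query probability of success is $\overline P_t(t)$.

Our lower bounds use only that $Y$ is one of at most $m$ queried points, selected using the history and the coins. They therefore apply equally to an algorithm's final answer.

## 4 BIAS AND EXPRESSIVITY

We recall the two quantities to be compared and the known relation between them.

**Definition 4.1 (Bias and Entropic Expressivity).** For a target of size $k$ and density $p=k/N$,
$$\operatorname{Bias}(\mathcal D_t,t)=\overline P_t(t)-p .$$
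The *entropic expressivity* of the algorithm on $\mathcal D_t$ is the Shannon entropy $H(\overline P_t)$.

**Theorem 4.1 (Lauw et al., 2019).** *Let $\epsilon=\operatorname{Bias}(\mathcal D_t,t)$ and $s=p+\epsilon$, and let $H(s)$ denote binary entropy. Then*
$$H(s)\le H(\overline P_t)\le H(s)+s\log k+(1-s)\log(N-k),$$
*and $H(\overline P_t)\le\log N-2\epsilon^2$.*

At maximum bias, this allows any expressivity between $0$ and $\log k$.

## 5 MAIN RESULTS

We now require one algorithm to perform well on a whole class of targets. All proofs are in the Appendix.

**Definition 5.1 (Expressivity Floor).** For a nonempty class $\mathcal T$ of nonempty targets,
$$\mathcal E(\mathcal T,s,m)=\inf\ \max_{t\in\mathcal T}H(\overline P_t),$$
where the infimum is over $m$-query algorithms with $\overline P_t(t)\ge s$ for all $t\in\mathcal T$.

We begin with the class $\mathcal T_k$ of all targets of size $k$, where $1\le k\le N/2$. Put
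$$p=k/N,\qquad \kappa=\min\{\eta^{-2},\,1+pm\},$$
with $\eta^{-2}=\infty$ when $\eta=0$.

**Theorem 5.1 (No Free Agreement).** *Fix any $m$-query algorithm.*

*(a) For some $t\in\mathcal T_k$, two independent runs query a common point of $t$ with probability at most $72(1+pm)m/N$.*

*(b) For some $t\in\mathcal T_k$,*
$$\sum_{\omega\in t}\overline P_t(\omega)^2\le\frac{90\,\kappa m}{N}.$$

Two uniformly random $m$-subsets of $\Omega$ share $\mu=pm^2/N$ target points on average. By the second moment method, they share at least one with probability at least $\mu/(1+\mu)$. Part (a) is therefore tight up to a constant whenever $m\ge1/p$. In the worst case, adaptivity gains only a constant factor over blind sampling in finding the same solution twice.

**Theorem 5.2 (Bias Forces Expressivity).** *For every $m$-query algorithm there is a target $t\in\mathcal T_k$ with*
$$H(\overline P_t)\ \ge\ \big(p+\operatorname{Bias}(\mathcal D_t,t)\big)\log\frac{N}{\kappa m}-9 .$$
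*Moreover, suppose that $1/\ell\le\eta\le1/2$, that $\ell^2/p\le m\le N$, and that $0\le p+\epsilon\le1-\eta-2/\ell$. Then*
$$\mathcal E(\mathcal T_k,\,p+\epsilon,\,m)=(p+\epsilon)\log\frac Nm+O(\log\log N),$$
*with an absolute implied constant.*

The formula covers every budget from just above the $1/p$ queries needed to find a target up to exhaustive search. For exact evaluations, the upper bound still holds and the lower bound loses at most $\log(1+pm)$ bits. Hence, when $\ell^2\le pm=k^{o(1)}$, the floor is $(p+\epsilon+o(1))\log k$ with or without erasures. As the bias approaches its maximum, every such algorithm is pushed, on some target, to the top of the range $[0,\log k]$ allowed by Theorem 4.1.

Theorem 5.1 also bounds the number of likely answers. Suppose that on each target the answer lies, with probability at least $s$, in a list of $L$ target points. The sum in part (b) is then at least $s^2/L$. For constant $s$ and exact evaluations, this gives $m=\Omega(\sqrt{N/L})$. The case $L=1$ is the bound of Goldwasser et al. (2021) for classical algorithms. At any constant erasure rate, the bound becomes $m=\Omega(N/L)$.

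Prior knowledge about the target can lower the floor. The next definition measures by how much.

**Definition 5.2 (Hitting Size).** Let $h_{\mathcal T}(r)$ be the least support size of a probability distribution $\lambda$ on $\Omega$ such that $\lambda(t)\ge1/r$ for all $t\in\mathcal T$. It is infinite if there is no such distribution.

Call $\mathcal T$ *monotone* if every superset of a member is a member, and put $\kappa'=\min\{\eta^{-2},m\}$.

**Theorem 5.3 (Floor of a Monotone Class).**

*(a) If $\mathcal T$ is monotone and $h_{\mathcal T}(m\ell)$ is finite, then*
$$\mathcal E(\mathcal T,s,m)\ge s\log\frac{h_{\mathcal T}(m\ell)}{\kappa' m}-3 .$$

*(b) If $\mathcal T$ is any class with $h_{\mathcal T}(m/\ell^2)$ finite, $\eta\le1/2$, and $0\le s\le1-\eta-2/\ell$, then*
$$\mathcal E(\mathcal T,s,m)\le s\log^+\frac{h_{\mathcal T}(m/\ell^2)}{m}+3\log\ell+11 .$$

Up to a polylogarithmic change in the budget, the floor over all adaptive algorithms is thus governed by a combinatorial property of the class. Table 1 collects the bounds.

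*Table 1: The expressivity floor at success probability $s$, in the ranges above, omitting additive $O(\log\log N)$ terms.*

| Targets | Evaluations | Lower bound | Upper bound |
|---|---|---|---|
| All of size $k$ | $\eta\ge1/\ell$ | $s\log(N/m)$ | $s\log(N/m)$ |
| All of size $k$ | exact | $s\log^+(N/(pm^2))$ | $s\log(N/m)$ |
| Monotone class | $\eta\ge1/\ell$ | $s\log^+(h_{\mathcal T}(m\ell)/m)$ | $s\log^+(h_{\mathcal T}(m/\ell^2)/m)$ |
| Monotone class | exact | $s\log^+(h_{\mathcal T}(m\ell)/m^2)$ | $s\log^+(h_{\mathcal T}(m/\ell^2)/m)$ |

**Corollary 5.4 (Low Expressivity Permits Derandomization).** *Suppose an $m$-query algorithm has success probability at least $s\ge1/\ell$ and expressivity at most $H$ on every target of a monotone class. Put $M=\kappa'\,2^{(H+3)/s}$. Then:*

*(a) some set of at most $mM$ points meets every target;*

*(b) there is a nonempty family of at most $\ell+3M$ lists, each of length $m\ell^2$, such that every target meets all but a $1/\ell$ fraction of them.*

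For constant $s$ and $\eta>0$, querying a random list from this family finds a target point with high probability using only $H/s+O(\log\log N)$ random bits. Apart from these small losses, randomness that does not appear in an algorithm's outcome distribution can be removed.

Finally, the method extends to problems that make no promise about the input. Let $\Phi$ be an unsatisfiable CNF formula in $n$ variables. For a clause $C$, let $f_C$ be the product of factors $x_i$ or $1-x_i$ that indicates that $C$ is violated. The *Nullstellensatz degree* $d(\Phi)$ is the least $d$ such that $\sum_Cg_Cf_C=1$ on $\{0,1\}^n$ for some integer polynomials $g_C$ with $\deg(g_Cf_C)\le d$.

**Theorem 5.5 (Search Without a Promise).** *Suppose an algorithm reads at most $m$ bits of an assignment, without erasures, and either gives up or returns a violated clause whose variables it has read. If it succeeds with probability at least $s>0$ on every assignment, then on some assignment its output has entropy at least*
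$$s\log\frac{d(\Phi)}{m^2}-5 .$$

For a large constant $\Delta$, a random 3-CNF formula with $\Delta n$ clauses has $d(\Phi)=\Omega(n)$ with high probability (Ben-Sasson and Impagliazzo, 2010). By a union bound, every assignment also violates a constant fraction of its clauses, so constantly many random queries find one. Yet an algorithm with $n^{o(1)}$ queries and success probability $1-o(1)$ has entropy $(1-o(1))\log n$ on some assignment. Asymptotically, this is the entropy of a uniformly random clause.

## CONCLUSION

Bias toward one target places a ceiling on expressivity, and bias toward all targets in a class places a floor under it. For black-box search with slightly incomplete information, the floor is the success probability times $\log(N/m)$. For a monotone class, the hitting size takes the place of $N$, and the floor also measures the randomness that the search needs.

Two questions are not settled here. With exact evaluations, our bounds for $\mathcal T_k$ differ by about $s\log(pm)$ bits. For the problems of Theorem 5.5, we do not know whether Nullstellensatz degree can be replaced by a fixed power of deterministic query complexity.

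## APPENDIX

Fix an $m$-query algorithm. For $\theta\in[0,1]^\Omega$, let $X$ be a random target whose membership bits $x_i$ are independent with means $\theta_i$. Let $Q$ be the set of points queried in a run on $X$, and put
$$\delta_i=\delta_i(\theta)=\Pr(i\in Q).$$
Each $\delta_i$ is a polynomial in $\theta$, and $\sum_i\delta_i\le m$.

We use two basic facts. The event $\{i\in Q\}$ is independent of $x_i$. Given the coins, the erasures and the bits at the points queried so far, the remaining bits are independent with their original laws. By *two runs* we mean runs on the same $X$ with independent coins and erasures, and we call their outcomes $Y$ and $Y'$.

**Lemma A.1 (Equilibrium targets).**

*(a) For every $\tau>0$ there is a $\theta$ such that $\delta_i\le\tau$ whenever $\theta_i>0$, and at most $m/\tau$ points have $\theta_i<1$.*

*(b) For every integer $1\le k<N$ there is a $\theta$ with $\sum_i\theta_i=k$ such that $\delta_i\le m/(N-k)$ whenever $\theta_i>0$.*

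*Proof.* Let $K\subseteq[0,1]^\Omega$ be nonempty, compact and convex, let $\Pi$ be Euclidean projection onto $K$, and let $v:K\to\mathbb R^\Omega$ be continuous. By Brouwer's theorem, $\theta\mapsto\Pi(\theta-v(\theta))$ has a fixed point. It satisfies
$$\langle v(\theta),\theta'-\theta\rangle\ge0\quad\text{for all }\theta'\in K .$$

For (a), take $K=[0,1]^\Omega$ and $v_i=\delta_i-\tau$. Varying one coordinate shows that $\theta_i>0$ implies $\delta_i\le\tau$, and that $\theta_i<1$ implies $\delta_i\ge\tau$. At most $m/\tau$ points can have $\delta_i\ge\tau$.

For (b), take $K=\{\theta\in[0,1]^\Omega:\sum_i\theta_i=k\}$ and $v=\delta$. If $\theta_i>0$ and $\theta_j<1$, moving mass from $i$ to $j$ shows that $\delta_i\le\delta_j$. At least $N-k$ points have $\theta_j<1$, so $(N-k)\delta_i\le m$. ∎

**Lemma A.2 (Two runs rarely meet).**

*(a) If $B$ contains every $i$ with $0<\theta_i<1$, then two runs query a common point of $B$ with probability at most $\sum_{i\in B}\delta_i^2$.*

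*(b) Two runs query a common point of $X$ with probability at most $2\sum_i\theta_i\delta_i^2$.*

*Proof.* Let $x$ and $x'$ be independent copies of the membership vector. Perform the first run on $x$ and the second on $x'$, obtaining query sets $Q$ and $Q'$. Let $x''$ equal $x$ on $Q$ and $x'$ elsewhere. Then $x''$ has the law of $x$ and is independent of the coins and erasures of both runs. It therefore suffices to consider the two runs on $x''$. The first of these still queries $Q$. If $x$ and $x'$ agree on $Q\cap Q'$, then $x''$ agrees with $x'$ on $Q'$, so the second still queries $Q'$.

For (a), $Q\cap Q'$ misses $B$ except with probability at most $\sum_{i\in B}\delta_i^2$. When it misses $B$, the vectors $x$ and $x'$ agree on it, and the runs on $x''$ share no point of $B$.

For (b), the probability that some $i\in Q\cap Q'$ has $x_i=1$ or $x_i'=1$ is at most $\sum_i2\theta_i\delta_i^2$. Otherwise $x$ and $x'$ both vanish on $Q\cap Q'$, and the runs on $x''$ share no target point. ∎

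**Lemma A.3 (Erasures prevent coordination).** *If $\eta>0$ and $\delta_i\le\tau$ whenever $\theta_i>0$, then $\Pr(Y=Y'\in X)\le\tau/\eta^2$.*

*Proof.* Let $J=\{i:0<\theta_i<1\}$. For $i\in J$, put
$$\phi_i=\frac{x_i-\theta_i}{\sqrt{\theta_i(1-\theta_i)}},\qquad \chi_i=\frac{\mathbb E[\phi_i\mid F(i)]}{\sqrt{1-\eta}} .$$
The conditional expectation is $0$ if $F(i)$ is blank and $\phi_i$ otherwise, so $\chi_i$ has mean $0$ and variance $1$. For $A\subseteq J$, let $\phi_A$ and $\chi_A$ be the products over $A$. The $\phi_A$ form an orthonormal basis for functions of $X$, and the $\chi_A$ are orthonormal.

Fix $y$ with $\theta_y>0$. Put $g(X)=\Pr(Y=y\mid X)$ and $c_A=\mathbb E[\mathbf 1_{Y=y}\chi_A]$. Since $Y$ depends only on $F$ and the coins,
$$\mathbb E[g\phi_A]=(1-\eta)^{|A|/2}c_A. \tag{1}$$

Fix $j\ge1$, and set $u=\sum_{|A|=j}c_A\chi_A$ and $W=\sum_{|A|=j}c_A^2$. Then $W=\mathbb E u^2=\mathbb E[\mathbf 1_{Y=y}u]$.

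Let $\mathcal H$ record the coins and the queried values of $F$. Given $\mathcal H$, the function $u$ is a linear combination of the conditionally orthonormal functions $\chi_A$ with $A\subseteq J\setminus Q$. Its constant term is $\mathbb E[u\mid\mathcal H]$, and the coefficient of each such $\chi_A$ with $|A|=j$ is still $c_A$. Hence
$$\mathbb E[u^2\mid\mathcal H]\ge\mathbb E[u\mid\mathcal H]^2+\sum_{|A|=j,\ A\cap Q=\emptyset}c_A^2 .$$
Taking expectations and rearranging gives
$$\mathbb E\big[\mathbb E[u\mid\mathcal H]^2\big]\le\sum_{|A|=j}c_A^2\Pr(A\cap Q\ne\emptyset)\le j\tau W .$$
Because $Y$ is determined by $\mathcal H$, Cauchy–Schwarz gives $W^2\le\Pr(Y=y)\,j\tau W$. Thus $W\le j\tau\Pr(Y=y)$.

We also have $\Pr(Y=y)\le\delta_y\le\tau$. By (1) and Parseval's identity,
$$\mathbb E g^2\le\tau\Pr(Y=y)\Big(1+\sum_{j\ge1}j(1-\eta)^j\Big)=\tau\Pr(Y=y)\,\frac{\eta^2+1-\eta}{\eta^2}.$$
The last numerator is at most $1$, and $\mathbb E g^2=\Pr(Y=Y'=y)$. Summing over all $y$ with $\theta_y>0$ completes the proof. ∎

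**Lemma A.4 (Fixing the target size).** *Suppose that $\sum_i\theta_i=k$ is an integer and that $\delta_i\le\tau$ whenever $\theta_i>0$. Let $\mathcal C$ be an event determined by the coins and erasures of two runs and by the bits $x_i$ at the points they query. Then*
$$\Pr\big(\mathcal C\bigm| |X|=k\big)\le9\big(\Pr(\mathcal C)+4\tau\big).$$

*Proof.* Give point $i$ the weight $\theta_i(1-\theta_i)$, and let $V$ be the total weight. A sum of independent Bernoulli variables with integer mean has that mean as a mode (Darroch, 1964). By Chebyshev's inequality, $|X|$ lies within $2\sqrt V$ of $k$ with probability at least $3/4$. Therefore
$$\Pr(|X|=k)\ge\frac{3}{4(1+4\sqrt V)}. \tag{2}$$
If $V\le1$, this is at least $3/20$ and the claim follows. Assume $V>1$.

A sum of independent Bernoulli variables with variance $V'>0$ has characteristic function of modulus at most $e^{-2V'\sin^2(u/2)}\le e^{-2V'u^2/\pi^2}$ for $|u|\le\pi$. By Fourier inversion, it takes each value with probability at most $\sqrt{\pi/(8V')}$.

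Let $\mathcal B$ be the event that the points queried by the two runs have total weight greater than $V/2$. Their expected weight is at most $2\tau V$, so $\Pr(\mathcal B)\le4\tau$.

Perform the runs in succession, stopping early if the queried weight exceeds $V/2$. The coins, the erasures and the bits queried up to that time determine whether $\mathcal C\cup\mathcal B$ occurs. The unqueried points have weight at least $V/2-1/4\ge V/4$. So, given this information, $|X|=k$ has probability at most $\sqrt{\pi/(2V)}$. With (2), we obtain
$$\Pr\big(\mathcal C\cup\mathcal B\bigm||X|=k\big)\le\sqrt{\frac{\pi}{2V}}\cdot\frac{20\sqrt V}{3}\,\Pr(\mathcal C\cup\mathcal B)\le9\big(\Pr(\mathcal C)+4\tau\big).\qquad∎$$

**Lemma A.5 (From collisions to entropy).** *Let $P$ be a random probability vector, and let $G$ be a random vector with $0\le G\le P$. If $\mathbb E\sum_yG(y)=a$ and $\mathbb E\sum_yG(y)^2\le c$, where $c>0$, then*
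$$\mathbb E H(P)\ge a\log(1/c)-2 .$$

*Proof.* Assume $a>0$, and sum only over $y$ with $G(y)>0$. Jensen's inequality with weights $G/a$ gives
$$\mathbb E\sum G\log G\le a\log\frac ca,\qquad \mathbb E\sum G\log\frac PG\le a\log\frac1a .$$
Adding these, $\mathbb E H(P)\ge-\mathbb E\sum G\log P\ge a\log(1/c)+2a\log a$. Finally, $a\log a\ge-1$. ∎

**Lemma A.6 (Few lists suffice).** *Let $h=h_{\mathcal T}(r)$ be finite, and let $b\ge r(\ell-1)$ be an integer. There are $L$ lists of length $b$, with $1\le L\le\ell+3\ell^2h/b$, such that every target in $\mathcal T$ meets all but a $1/\ell$ fraction of them.*

*Proof.* Let $\lambda$ attain $h$. Form a set $U$ containing $\lceil h\lambda(\omega)\rceil$ copies of each point $\omega$. Then $|U|\le2h$, and each target has at least $v=\lceil h/r\rceil$ copies of its points in $U$.

Put $j=1+\lfloor3\ell h/b\rfloor$ and $L=j\ell$. Fill $L$ lists with independent uniform draws from $U$. The probability that some $v$-subset of $U$ is missed by $j$ of the lists is at most
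$$(2N)^v\binom Lj e^{-jbv/(2h)}\le(2N)^v(e\ell)^je^{-jbv/(2h)} .$$
Since $\ell\ge20$, we have $3\ell\ge4\ln(2N)$ and $\ell-1\ge4\ln(e\ell)$. Thus
$$\frac{jbv}{4h}>v\ln(2N),\qquad \frac{jbv}{4h}\ge\frac{jb}{4r}\ge j\ln(e\ell).$$
The probability is therefore less than $1$, so suitable lists exist. ∎

**Theorem 5.1 (No Free Agreement).**

*Proof.* Take $\theta$ from Lemma A.1(b), and put $\tau=2m/N\ge m/(N-k)$. By Lemma A.2(b), two runs query a common point of $X$ with probability at most $2k\tau^2$. By Lemma A.4, the probability conditional on $|X|=k$ is at most
$$9(2k\tau^2+4\tau)=72(1+pm)\,m/N .$$
This conditional probability is an average over $t\in\mathcal T_k$, which proves (a).

The event $\{Y=Y'\in X\}$ implies a common query in $X$, so it obeys the same bound. If $\eta>0$, Lemmas A.3 and A.4 also bound its conditional probability by
$$9(\tau\eta^{-2}+4\tau)\le90\,\eta^{-2}m/N .$$
Its probability given $X=t$ is $\sum_{\omega\in t}\overline P_t(\omega)^2$, which proves (b). ∎

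**Theorem 5.2 (Bias Forces Expressivity).**

*Proof.* Take $t$ from Theorem 5.1(b). Apply Lemma A.5 with $P=\overline P_t$, with $G$ its restriction to $t$, and with $c=90\kappa m/N$. Since $\log90<7$, the first claim follows.

If $\eta\ge1/\ell$, then $\log\kappa\le2\log\ell$, which gives the lower bound in the second claim. If $m\ge\ell^2/p$, the uniform distribution shows that $h_{\mathcal T_k}(m/\ell^2)\le N$. The upper bound then follows, for every $\eta\le1/2$, from Theorem 5.3(b), proved next. ∎

**Theorem 5.3 (Floor of a Monotone Class).**

*Proof of (a).* Fix an algorithm with success probability at least $s$ on $\mathcal T$, and put $h=h_{\mathcal T}(m\ell)$. The claim is trivial unless $h>\kappa'm$. Choose $z$ with $\kappa'm<z<h$, and take $\theta$ from Lemma A.1(a) with $\tau=m/z$. Lemma A.2(a) with $B=\{i:\theta_i>0\}$, together with Lemma A.3, gives
$$\mathbb E\sum_{y\in X}\overline P_X(y)^2=\Pr(Y=Y'\in X)\le\kappa'\tau<1. \tag{3}$$

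The set $Z=\{i:\theta_i<1\}$ has fewer than $h$ points. So no distribution on $Z$ gives every target mass at least $1/(m\ell)$. By the minimax theorem, there is a random $T_0\in\mathcal T$ with
$$\Pr(i\in T_0)<\frac1{m\ell}\quad\text{for all }i\in Z .$$
If $Z$ is empty, any $T_0$ will do. Draw $T_0$ independently of $X$ and put $T=X\cup T_0$. Then $T\in\mathcal T$ by monotonicity, and $T\setminus X\subseteq T_0\cap Z$.

Run the algorithm on $X$ and on $T$ with the same coins and erasures. Let $\mathcal G$ be the event that the run on $X$ queries no point of $T_0\cap Z$. Its complement has probability at most $\sum_{i\in Z}\delta_i/(m\ell)\le1/\ell$. On $\mathcal G$, the two runs coincide, and $Y\in T$ if and only if $Y\in X$.

Define
$$G(y)=\mathbf 1_{y\in X}\Pr(\mathcal G,\ Y=y\mid X,T_0).$$
Then $G\le\overline P_T$ and $\mathbb E\sum_yG(y)\ge s-1/\ell$. Also $G\le\overline P_X\mathbf 1_X$, so (3) gives $\mathbb E\sum_yG(y)^2\le\kappa'\tau$. By Lemma A.5 and $z\le N$,
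$$\mathbb E H(\overline P_T)\ge\Big(s-\frac1\ell\Big)\log\frac{z}{\kappa'm}-2\ge s\log\frac z{\kappa'm}-3 .$$
Letting $z$ increase to $h$ proves the claim. ∎

*Proof of (b).* Put $r=m/\ell^2$, $h=h_{\mathcal T}(r)$ and $b=\lfloor m/\ell\rfloor$. Finiteness of $h$ implies $r\ge1$, so $b\ge r(\ell-1)\ge m/(2\ell)$. Lemma A.6 provides $L\le7\ell^3\max\{1,h/m\}$ lists. Put $c=s+2/\ell$ and
$$\varphi(j)=c\left(1-\Big(\frac{-\eta}{1-\eta}\Big)^{j}\right),$$
with $\varphi(0)=0$. Since $\eta\le1/2$, we have $0\le\varphi(j)\le c/(1-\eta)\le1$.

The algorithm picks a list uniformly and *scans* its $b$ entries. Suppose that $j$ distinct points are reported to be in the target. With probability $\varphi(j)$, it *stays* at the first of them for all remaining queries. Otherwise it *idles* at a fixed point of $\Omega$.

If the list contains $n\ge1$ distinct target points, then $j$ is binomial with parameters $n$ and $1-\eta$. Hence
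$$\mathbb E\varphi(j)=c\big(1-(\eta-\eta)^n\big)=c .$$
The success probability on each target is therefore at least $c(1-1/\ell)^2\ge s$.

To bound $H(Y)$, first reveal whether the algorithm is scanning, staying or idling at the random time. This costs at most $2$ bits. Idling contributes no further entropy. Scanning has probability at most $1/\ell$, so it contributes at most $1$ bit.

Staying has probability at most $c$. In that case $Y$ is determined by the list and by the rank $R$ of the first reported point among the list's distinct target points. Set $R=0$ if no point is reported. Then $\mathbb E R\le2$, so $H(R)\le3$ by comparison with the geometric distribution. Altogether,
$$H(Y)\le6+c\log L\le s\log^+(h/m)+3\log\ell+11 .\qquad∎$$

**Corollary 5.4 (Low Expressivity Permits Derandomization).**

*Proof.* Suppose $h=h_{\mathcal T}(m\ell)$ were infinite. The minimax theorem would give a random target containing each point with probability less than $1/(m\ell)$. A run on the empty target would query a point of it with probability less than $1/\ell$. The runs on the two targets agree until this happens, contradicting $s\ge1/\ell$.

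So $h$ is finite, and Theorem 5.3(a) gives $h\le mM$. The support of a distribution attaining $h$ meets every target, which proves (a). Part (b) is Lemma A.6 with $r=m\ell$ and $b=m\ell^2$. ∎

**Theorem 5.5 (Search Without a Promise).**

*Proof.* Let $c>0$ be the minimum, over assignments, of the probability that two independent runs return the same clause. We show that $d(\Phi)\le8m^2/c$. Lemma A.5, applied at a minimizing assignment, then gives entropy at least
$$s\log(1/c)-2\ge s\log\big(d(\Phi)/m^2\big)-5 .$$

Put $a=c/(4m^2)$. Let $\psi$ equal $0$ on $[0,a]$ and $1$ on $[2a,1]$, and be linear in between. For an assignment $x$ and a probability vector $w$ on the $n$ variables, form a random assignment $z$ as follows. Independently for each $i$, set $z_i=x_i$ with probability $\psi(w_i)$, and set $z_i=0$ otherwise. Let $\delta_i(x,w)$ be the probability that the algorithm reads bit $i$ of $z$. This is continuous in $w$, and it depends on $x$ only through the bits $x_j$ with $w_j>a$.

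Triangulate the simplex of vectors $w$ so finely that on each cell, for all $i$ and $x$, the coordinate $w_i$ varies by less than $a/2$ and $\delta_i(x,w)/m-w_i$ varies by less than $a$. Given $x$, label each vertex $w$ with the least $i$ such that $w_i>0$ and $\delta_i(x,w)\le mw_i$. Such an $i$ exists because $\sum_i\delta_i\le m$. This is a Sperner labelling, so the oriented form of Sperner's lemma gives
$$\sum_\sigma\operatorname{sgn}_\sigma(x)=1. \tag{4}$$
Here $\sigma$ ranges over the full-dimensional cells. The term $\operatorname{sgn}_\sigma(x)$ is $\pm1$, according to orientation, if $\sigma$ carries all $n$ labels, and is $0$ otherwise.

Let $S_\sigma$ be the set of $i$ with $w_i>a$ at some vertex of $\sigma$. These coordinates exceed $a/2$ throughout $\sigma$, so $|S_\sigma|\le2/a$. The value $\operatorname{sgn}_\sigma(x)$ depends only on the bits of $x$ in $S_\sigma$.

Suppose $\operatorname{sgn}_\sigma(x)\ne0$, and fix a vertex $w$ of $\sigma$. Since every label occurs in $\sigma$, we have $\delta_i(x,w)\le m(w_i+a)$ for all $i$. Thus $\delta_i\le3am$ on $B=\{i:w_i<2a\}$, while $z$ agrees with $x$ outside $B$.

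By Lemma A.2(a), two runs on $z$ read a common variable of $B$ with probability at most $3am^2<c$. They return the same clause with probability at least $c$. So in some outcome they return the same clause and read no common variable of $B$. Both runs have read all the variables of this clause, so those variables lie outside $B$. The clause is therefore violated by $x$, and its variables lie in $S_\sigma$.

It follows that $\operatorname{sgn}_\sigma$ is a signed sum of indicators of assignments to $S_\sigma$, each of which violates a clause. Each such indicator is an integer polynomial multiple of some $f_C$ and has degree $|S_\sigma|$. Hence (4) is a Nullstellensatz identity of degree at most $2/a=8m^2/c$. ∎
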